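# Linear separation of projective image classes with the Radon cumulative distribution transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Radon cumulative distribution transform (Radon-CDT) is known to separate image classes generated by a convex group of sinogram deformations. Among affine maps this covers only translations and isotropic scalings, and later work reaches other affine maps by approximating them or by changing the transform. Here we show that, for almost all templates, neither convexity nor a group structure is needed. The original transform separates classes generated by affine maps, projective maps, and arbitrary sufficiently smooth sinogram deformations. After a random perturbation of size $\epsilon$ of any bounded templates, projective classes of bounded distortion are separated with margin at least $\epsilon/\log^C(1/\epsilon)$, with high probability. The bound is optimal up to the power of the logarithm, and some templates must be excluded. We also characterize when one hyperplane separates two entire affine classes with a margin proportional to image size.

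## I. Introduction

Recognition problems often involve a few templates, each observed from an unknown viewpoint. Such classes are highly nonconvex, and a useful image representation should make them easier to tell apart. Kolouri, Park and Rohde [1] introduced the Radon-CDT for this purpose, building on the one-dimensional transform of [2]. Their main theorem concerns two classes generated from two templates by a set $\mathbb C$ of deformations that act within each projection. It states that the transformed classes are linearly separable if:

i) $\mathbb C$ is closed under inversion;

ii) $\mathbb C$ is closed under convex combinations;

iii) $\mathbb C$ is closed under composition;

iv) no element of $\mathbb C$ carries one template to the other.

The proof makes each class convex, and subsequent theory has largely followed this route [3], [4]. Its reach is limited, since the only affine maps it admits are translations and isotropic scalings [9, Sec. 4]. Shears and anisotropic scalings are handled approximately in [5]. For the related linear optimal transport embedding, separation is known for shifts, scalings, restricted shears, and their perturbations [6], [7].

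A second line of work changes the transform. Beckmann, Beinert and Bresch [8]–[10] normalize each projection and pool over directions. Their max-normalized transform collapses each affine class to a point, so it separates two classes whenever those points differ. Sonis, Bresch and Kutyniok [11] show that the points can coincide. They obtain a complete affine invariant by whitening, and compare images by minimizing over orthogonal maps. These representations are not invertible, and their guarantees for planar images concern affine maps and small perturbations of them.

In this paper we keep the transform of [1] and discard conditions i)–iii). The classes are then nonconvex, but we show that their convex hulls are almost always disjoint. Our results differ from the earlier ones in three ways: 1) they hold for the original invertible transform with a linear classifier, 2) they cover projective maps and general smooth sinogram deformations, and 3) they give a nearly optimal margin, uniformly over all bounded templates, after a small random perturbation.

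Several ideas are borrowed. Perturbing a worst-case input is the smoothed analysis of Spielman and Teng [13], and our use of "almost all" is in the spirit of prevalence [14]. Averaging over a compact group to decide the separability of orbits appears in [12], and averaging over directions appears in [9]. Combining a net with a small-ball estimate is standard for random matrices [17]. The main new step uses half-space depth [15] to show that the direction-averaged Radon-CDT responds to many independent perturbations of any bounded template.

Section II fixes notation. Section III describes the generative model and states the separation theorems. Section IV shows in what respects they cannot be improved, and Section V concludes. Proofs are given in the Appendix.

## II. Preliminaries

### A. The Radon-CDT

Let $d\ge2$, and let $\Omega$ be the closed unit ball of $\mathbb R^d$. We write $dx$ and $d\theta$ for the uniform probability measures on $\Omega$ and $S^{d-1}$. A *template* is a function $0\le p\le M$ on $\Omega$ with $\int p\,dx=1$, where $M\ge2$. We identify it with the measure $p\,dx$. No continuity or lower bound is assumed.

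A point $z=(t,\theta)$ stands for the half-space $\{x\cdot\theta\le t\}$. The half-spaces whose boundaries meet $\Omega$ form the cylinder $Z=[-1,1]\times S^{d-1}$, which has measure $2$ under $dz=dt\,d\theta$. For a probability measure $\mu$, let

$$F_\mu(t,\theta)=\mu\{x\cdot\theta\le t\},\qquad Q_\mu(u,\theta)=\inf\{t:F_\mu(t,\theta)\ge u\}.$$

We also use $F_f$ for signed densities $f$. The Radon transform is $\hat\mu=\partial_tF_\mu$. The Radon-CDT with respect to a positive reference image $I_0$ is

$$\tilde\mu(t,\theta)=\big(Q_\mu(F_{I_0}(t,\theta),\theta)-t\big)\sqrt{\hat I_0(t,\theta)}.$$

The substitution $u=F_{I_0}(t,\theta)$ shows that $\tilde\mu$ is the image of $Q_\mu\in\mathcal H=L^2((0,1)\times S^{d-1})$ under a fixed affine isometry. We therefore work with $Q_\mu$, and all results hold for every reference. Using half of the directions, as in [1], changes norms by a constant factor.

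### B. Linear separability

As in the proof given in [1], two classes are *linearly separable* if their transforms have disjoint convex hulls. They are separated *with margin* $\gamma>0$ if some linear functional $L$ on $\mathcal H$ with $\|L\|\le1$ is at least $c+\gamma$ on one class and at most $c-\gamma$ on the other, for some $c$. Their closed convex hulls are then at distance at least $2\gamma$.

## III. Separation without convex groups

### A. The generative model

A *warp* is a $C^1$ diffeomorphism $\mathbf h$ from a compact region $Z_{\mathbf h}\subset\mathbb R\times S^{d-1}$ onto $Z$. Its *weight* is the Jacobian $w=|\det D\mathbf h^{-1}|$, a positive function on $Z$. A compactly supported probability measure $\mu$ is the *deformation of $p$ by $\mathbf h$* if

$$F_\mu=F_p\circ\mathbf h\ \text{ on }Z_{\mathbf h},\qquad F_\mu\in\{0,1\}\ \text{ elsewhere.}\tag{1}$$

A set of warps generates the class of all such $\mu$. When $\mathbf h(t,\theta)=(h(t,\theta),\theta)$, differentiating (1) gives the model $\hat\mu=\det(D\mathbf h)\,\hat p\circ\mathbf h$ of [1]. Here we also let $\mathbf h$ change the direction. We consider two families.

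**Projective maps.** Let $g(x)=(Ax+b)/(c\cdot x+c_0)$ be an invertible projective map whose denominator is positive on $\Omega$. It acts by the mass-preserving rule $p\mapsto g_\#p$. For $\kappa\ge1$, let $\mathbb G_\kappa$ contain the maps for which all singular values of $Dg$ on $\Omega$ lie in $[1/\kappa,\kappa]$. Every such $g$ belongs to some $\mathbb G_\kappa$.

**Smooth warps.** Let $\mathbb S_{k,B}$ contain the warps whose weight is at least $1/B$ and extends to a $C^k$ function on $[-1,1]^{d+1}$ with all partial derivatives of orders $0,\dots,k$ bounded by $B$. Every $C^{k+1}$ warp belongs to some $\mathbb S_{k,B}$.

We perturb the templates with a random Fourier series. Fix $s>d$. For $\omega\in\mathbb Z^d\setminus\{0\}$, let $e_\omega$ be $\cos(\omega\cdot x)+\sin(\omega\cdot x)$ minus its mean over $\Omega$, so that $|e_\omega|\le3$. Let $a_\omega=a|\omega|^{-s}$, with $a$ chosen so that $\sum a_\omega=1/3$. With independent $X_\omega$ uniform on $[-1,1]$, put

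$$\xi=1+\sum_\omega a_\omega X_\omega e_\omega,\qquad p^\epsilon=(1-\epsilon)p+\epsilon\xi,\qquad 0<\epsilon\le1.\tag{2}$$

Then $0\le\xi\le2$, and $p^\epsilon$ is again a template bounded by $M$. Any finite smoothness of $\xi$ can be obtained by taking $s$ large. Different templates are perturbed independently.

### B. Two properties of the transform

**Deformations become weights.** For a Lipschitz function $\Psi$ on $[0,1]$ with $\Psi(0)=\Psi(1)=0$, define

$$L_\Psi(Q)=-\iint\Psi'(u)\,Q(u,\theta)\,du\,d\theta .$$

This functional has norm $\|\Psi'\|_{L^2}$. If $\mu$ is the deformation of $p$ by a warp with weight $w$, then

$$L_\Psi(Q_\mu)=\int_Z\Psi(F_p(z))\,w(z)\,dz.\tag{3}$$

The right side is linear in $w$. Thus convex combinations of transformed images correspond to convex combinations of weights, whether or not the warps form a convex set.

**Projective maps are warps.** The image $g_\#p$ is the deformation of $p$ by a warp that depends only on $g$. Its weight is

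$$w_g(t,\theta)=|\det Dg(t\theta)|^{-1}\,\big|Dg(t\theta)^{-T}\theta\big|^{-(d+1)}.\tag{4}$$

Moreover, $w_g^{-2/(d+1)}$ is the restriction to $Z$ of a quadratic polynomial in $(t,\theta)$. Both properties are proved in Appendix A.

### C. Linear separability in the Radon-CDT space

Let $p_1,\dots,p_K$, with $K\ge2$, be any templates bounded by $M$. They need not be distinct. Let $0<\epsilon\le1$ and $0<\beta<1$.

**Theorem 1 (projective classes).** *There is a constant $C=C(d,s)$ such that, for every $\kappa\ge1$, the following holds with probability at least $1-\beta$. For every labeling $y\in\{-1,1\}^K$ there is a linear functional $L$ with $\|L\|\le1$ such that*

$$y_i\,L\big(Q_{g_\#p_i^\epsilon}\big)\ \ge\ \gamma:=\frac{\epsilon}{\big(KM\kappa\,\log\frac{e}{\epsilon\beta}\big)^{C}}\qquad\text{for all } i\le K,\ g\in\mathbb G_\kappa .$$

**Theorem 2 (smooth warps).** *There is an integer $k_0=k_0(d,s)$ such that, for $k>k_0$ and $B\ge1$, the conclusion of Theorem 1 holds for the classes generated by $\mathbb S_{k,B}$, with*

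$$\gamma=c\,\epsilon^{k/(k-k_0)}.$$

*Here $c>0$ depends only on $d,s,k,B,K,M,\beta$.*

The proofs are in Appendices B–D. Now fix $\epsilon$, let $\beta\to0$, and let $\kappa$ and $B$ run through the integers. Any finite set of deformations lies in one $\mathbb G_\kappa$ or one $\mathbb S_{k_0+1,B}$, so we obtain the following.

**Corollary 3.** *For any templates $p,q$ and any $\epsilon\in(0,1]$, almost surely the classes generated from $p^\epsilon$ and $q^\epsilon$ by all projective maps are linearly separable. The same holds for the classes generated by all $C^{k_0+2}$ warps. Almost surely, the parts generated by each $\mathbb G_\kappa$ and each $\mathbb S_{k_0+1,B}$ are separated with a positive margin.*

The proof also gives these two-class conclusions when only one template is perturbed and the other is fixed.

The classifiers have the form $L_\Psi$ with $|\Psi'|\le1$. They are invariant under rigid motions and homogeneous under dilations, so the labels remain correct after any isotropic scaling. They also satisfy

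$$|L(Q_\mu)-L(Q_{\mu'})|\le\iint|Q_\mu-Q_{\mu'}|\,du\,d\theta\le W_1(\mu,\mu'),$$

where $W_1$ is the 1-Wasserstein distance. Hence any further change of an observed image by less than $\gamma$ in $W_1$ leaves its label correct.

### D. One hyperplane for entire affine classes

For affine maps we can remove the bound on the distortion and give a deterministic criterion. Let $\mathcal P^*$ be the set of probability measures on $\mathbb R^d$ that have finite second moment and are not supported in a hyperplane. Give it the 2-Wasserstein metric $W_2$. For $\mu\in\mathcal P^*$, put

$$\Gamma_\mu^\theta=\tfrac12\big(Q_\mu(\cdot,\theta)+Q_\mu(\cdot,-\theta)\big)\in L^2(0,1).$$

**Theorem 4.** *For $\mu,\nu\in\mathcal P^*$ the following are equivalent.*

*i) There are $L\in\mathcal H^*$, $c\in\mathbb R$ and $\gamma>0$ such that $L(Q_{g_\#\mu})\ge c+\gamma\|A\|$ and $L(Q_{g_\#\nu})\le c-\gamma\|A\|$ for every invertible affine map $g(x)=Ax+b$.*

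*ii) No finite nonnegative measures $\alpha,\alpha'$ on $S^{d-1}$, not both zero, satisfy $\int\Gamma_\mu^\theta\,d\alpha=\int\Gamma_\nu^\theta\,d\alpha'$.*

*The pairs with these properties form an open dense subset of $\mathcal P^*\times\mathcal P^*$.*

For a proof, see Appendix E.

## IV. Sharpness and examples

### A. A logarithmic loss is necessary

**Theorem 5.** *Let $d=2$. There is an absolute constant $C$ such that, for every sufficiently small $\epsilon$, some template $p\le2$ has the following property. For all continuous templates $\xi_1,\xi_2\le2$, the classes generated from $(1-\epsilon)p+\epsilon\xi_1$ and $(1-\epsilon)p+\epsilon\xi_2$ by the linear maps in $\mathbb G_2$ cannot be separated with margin greater than $C\epsilon/\log(1/\epsilon)$.*

For a proof, see Appendix F. In the plane, with $\kappa=2$ and the other parameters fixed, the best margin that can be guaranteed for all templates therefore lies between $\epsilon/\log^C(1/\epsilon)$ and $C\epsilon/\log(1/\epsilon)$.

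### B. Some templates must be excluded

Distinct projective classes need not be separable. Our example uses Patterson's homometric sets [18], in the manner of the chord-length example of Mallows and Clark [19].

Let $d=2$. For $j\in\mathbb Z_8$, let $f_j$ be a copy of one nonzero continuous radial function with zero integral and $|f_j|\le\frac12$, centered at $\frac12e^{2\pi ij/8}$. Take the supports so small that no line meets three of them. Put

$$p=1+f_0+f_1+f_3+f_4,\qquad q=1+f_0+f_1+f_2+f_5 .$$

A projective map carrying $p$ to $q$ preserves $\Omega$ and has unit Jacobian near its boundary. It is therefore affine, and hence orthogonal. The cyclic gaps $(1,2,1,4)$ and $(1,1,3,3)$ rule this out, so the two classes are disjoint.

At each $z$, at most two of the numbers $F_{f_j}(z)$ are nonzero. Hence $\Psi(F_p(z))$ is a sum of a background term, one term for each bump, and one term for each pair of bumps. Both index sets have the cyclic distances $1,1,2,3,3,4$. Summing over the eight rotations by multiples of $\pi/4$ thus gives the same result for $p$ and $q$.

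By (5) below, the two sums of eight quantile functions differ by a constant for each $\theta$. The constant is zero because all the centroids vanish. So eight rotations of $p$ and eight rotations of $q$ have the same mean Radon-CDT.

### C. Linear transforms fail for every pair

Corollary 3 does not follow from infinite dimensionality alone. For any templates $p,q$,

$$\int p(\cdot-x)\,q(x)\,dx=\int q(\cdot-x)\,p(x)\,dx .$$

So the closed convex hulls of their translates by vectors in $\Omega$ meet in $L^1(\mathbb R^d)$. No bounded linear transform on $L^1$ separates even these classes with a positive margin, however the templates are perturbed.

## V. Summary and discussion

We have shown that the Radon-CDT separates image classes far beyond the cases in which it makes them convex. For almost all templates, smoothness of the deformations can replace the three algebraic conditions of [1]. For projective maps of bounded distortion, the margin is within a polylogarithmic factor of the size of the perturbation.

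The theorem of [1] still applies to every pair of templates satisfying iv), including ones of unbounded support. Section IV-B shows that no such statement is possible once rotations are allowed. When two templates coincide, the classifier of Theorem 1 necessarily responds to the perturbations alone. The theorem says that no choice of bounded templates makes the situation worse than its bound.

We have not optimized $C$ or $k_0$, and we make no numerical claims. The exact power of the logarithm remains open. So does the extension to large nonprojective deformations of the image plane, which do not preserve lines.

## Appendix

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $s$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed in decreasing order.

### A. The weight of a deformation

If $\mu$ is supported in the ball of radius $R$, then $Q_\mu(u,\theta)+R=\int_{-R}^R\mathbf 1\{F_\mu(t,\theta)<u\}\,dt$. Multiply by $-\Psi'(u)$ and integrate. Since $\Psi(0)=\Psi(1)=0$, we obtain

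$$-\int_0^1\Psi'(u)Q_\mu(u,\theta)\,du=\int_{\mathbb R}\Psi(F_\mu(t,\theta))\,dt.\tag{5}$$

Integrating in $\theta$, using (1), and changing variables gives (3).

Now let $g$ be projective, with denominator $\lambda(x)$ and matrix $G$, so that $G(x,1)=\lambda(x)(g(x),1)$. Represent $z\in Z$ by $\zeta=(\theta,-t)$, and write $G^{-T}\zeta=(\theta',-t')$, where $\theta'$ need not be a unit vector. Then

$$x\cdot\theta-t=\lambda(x)\big(g(x)\cdot\theta'-t'\big).$$

Both sides vanish at $x=t\theta\in\Omega$. Differentiating there gives $\theta=\lambda\,Dg^T\theta'$, so $\theta'\ne0$. Thus $\mathbf h^{-1}(z)=(t',\theta')/|\theta'|$ defines a diffeomorphism of $Z$ onto the set of half-spaces whose boundaries meet $g(\Omega)$. Equation (1) holds with $\mu=g_\#p$.

The $dz$-measure of a set $S$ is a fixed multiple of the volume of the cone $\{r\zeta:\zeta\in S,\ 0<r\le1\}$. The cone over $\mathbf h^{-1}(S)$ is the image under $G^{-T}$ of $\{r\zeta:\zeta\in S,\ 0<r\le1/|\theta'|\}$. Hence

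$$w_g=|\det G|^{-1}|\theta'|^{-(d+1)}.$$

Since $\theta'$ is linear in $(t,\theta)$, the function $w_g^{-2/(d+1)}$ is a quadratic polynomial. Substituting $\theta'=\lambda^{-1}Dg^{-T}\theta$ and $\det Dg=\lambda^{-(d+1)}\det G$ gives (4). ∎

### B. The response to a perturbation

Let $n$ be a positive multiple of $4$, let $B\ge1$, and put

$$P=nMB,\qquad \Delta=\frac1{(d+1)(n+1)}.$$

Since $P\ge8$, constants can be absorbed into powers of $P$. Let $\psi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $[-\frac12,\frac12]$, and be linear in between. For $1\le i\le n$, define $\Psi_i$ by

$$\Psi_i(0)=0,\qquad\Psi_i'(u)=\psi\Big(\frac u\Delta-i\Big)-\psi\Big(\frac{1-u}\Delta-i\Big).$$

Then $\Psi_i(1)=0$, $0\le\Psi_i\le\Delta$, and $\sum_i|\Psi_i'|\le1$. Each $\Psi_i'$ is $(4/\Delta)$-Lipschitz.

**Lemma 6.** *There are $R\le P^C$ and $\sigma_*\in[P^{-C},1]$, depending only on $d,s,n,M,B$, with the following property. For every template $p\le M$ and every measurable $w:Z\to[1/B,B]$, the matrix*

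$$T_w=\Big(a_\omega\int_Z\Psi_i'(F_p)\,F_{e_\omega}\,w\,dz\Big)_{i\le n,\ 0<|\omega|\le R}$$

*satisfies $\sigma_{n/2}(T_w)\ge\sigma_*$.*

*Proof.* We first choose points of increasing depth. A slab of width $\ell$ meets $\Omega$ in a set of $dx$-measure at most $d\ell$. Therefore, with $\Lambda=dM$,

$$|F_p(t,\theta)-F_p(t',\theta')|\le\Lambda\big(|t-t'|+|\theta-\theta'|\big).\tag{6}$$

The depth $D(x)=\min_\theta F_p(x\cdot\theta,\theta)$ is thus $\Lambda$-Lipschitz, and it vanishes outside $\Omega$. Any half-space $z$ containing $x$ has $F_p(z)\ge D(x)$.

Rado's theorem [16] states that every Borel probability measure on $\mathbb R^d$ has a point such that each closed half-space containing it has mass at least $1/(d+1)$. So $\max D\ge(n+1)\Delta$. By continuity there are points $x_1,\dots,x_{n+1}$ with $D(x_j)=j\Delta$.

Put $\rho=\Delta/(16\Lambda)$. On the ball of radius $\rho$ about $x_j$ we have $D\ge(j-\frac1{16})\Delta>0$, so this ball lies in $\Omega$. Fix a smooth function $b\ge0$ supported in $\Omega$ with $\int b\,dx=1$. Put

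$$b_j(x)=\rho^{-d}\,b\Big(\frac{x-x_j}\rho\Big),\qquad f_j=b_j-b_{n+1}.$$

Consider the $n\times n$ matrix $U_{ij}=\int_Z\Psi_i'(F_p)F_{f_j}w\,dz$. Since $F_p(-z)=1-F_p(z)$ and $F_{f_j}(-z)=-F_{f_j}(z)$,

$$U_{ij}=\int_Z\psi\Big(\frac{F_p(z)}\Delta-i\Big)\,F_{f_j}(z)\,\big(w(z)+w(-z)\big)\,dz .$$

Where the first factor is nonzero, $F_p(z)\le(i+\frac12)\Delta$. Such a half-space misses the support of every $b_j$ with $j>i$, including $b_{n+1}$. Hence $U$ is lower triangular, and the integrand of $U_{ii}$ is nonnegative.

Let $\theta_i$ attain the minimum defining $D(x_i)$. Consider the half-spaces with

$$|\theta-\theta_i|\le\rho,\qquad 2\rho\le t-x_i\cdot\theta_i\le3\rho .$$

They contain the support of $b_i$. By (6) they satisfy $|F_p(z)-i\Delta|\le\Delta/4$, and in particular they lie in $Z$. Their measure is at least $c\rho^d$, so $U_{ii}\ge c\rho^d/B$.

All entries of $U$ are at most $2B$ in absolute value, so $\sigma_1(U)\le2nB$. From $(c\rho^d/B)^n\le\det U\le\sigma_1(U)^{n/2}\sigma_{n/2}(U)^{n/2}$ we obtain

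$$\sigma_{n/2}(U)\ge\sigma_0:=\frac{(c\rho^d/B)^2}{2nB}\ge P^{-C}.$$

It remains to pass from bumps to Fourier modes. Expand $f_j$ on $[-\pi,\pi]^d$ in the orthogonal basis $\cos(\omega\cdot x)+\sin(\omega\cdot x)$. Since $f_j$ has mean zero and is supported in $\Omega$, we get

$$f_j=\sum_{\omega\ne0}c_{\omega j}e_\omega\ \text{ on }\Omega,\qquad |c_{\omega j}|\le C(1+\rho|\omega|)^{-d-1}.$$

Let $H$ be the matrix $(c_{\omega j}/a_\omega)$ with $0<|\omega|\le R$ and $j\le n$. Then

$$\|H\|\le CR^s\sqrt n\,\rho^{-d},\qquad\|U-T_wH\|\le CnB\rho^{-d-1}/R .$$

Choose $R$ to be a fixed power of $P$ for which the second bound is at most $\sigma_0/2$. Then $\sigma_{n/2}(T_w)\|H\|\ge\sigma_{n/2}(T_wH)\ge\sigma_0/2$, which proves the lemma. ∎

### C. Separating one class from the others

**Proposition 7.** *There is an integer $C_0=C_0(d,s)$ with the following property. Let $\mathcal W$ be a convex set of measurable functions $Z\to[1/B,B]$. Suppose that each lies within uniform distance $\delta$ of a fixed space $E$ of bounded measurable functions, where $\dim E\le r$ and $r\ge1$. Put $\gamma_0=\epsilon P^{-C_0}$, and assume*

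$$n\ge C_0Kr\log P,\qquad\delta\le\frac{\gamma_0}{2K}.\tag{7}$$

*Let $p,q_2,\dots,q_K$ be fixed templates bounded by $M$. With probability at least $1-e^{-n}$, there is a unit vector $v\in\mathbb R^n$ such that $\Psi=\sum v_i\Psi_i$ satisfies, for all $w\in\mathcal W$ and all $j$,*

$$\int_Z\Psi(F_{p^\epsilon})\,w\,dz\ge\gamma_0,\qquad\Big|\int_Z\Psi(F_{q_j})\,w\,dz\Big|\le\delta .$$

*Proof.* By compactness of the unit sphere, the event is closed in the product topology of the coefficients $X_\omega$, so it is measurable. This remains true if the $q_j$ are also of the form (2).

Take $R$ and $\sigma_*$ from Lemma 6. Let $N$ be the number of frequencies with $0<|\omega|\le R$, and put

$$\tau=\frac{e^{-8}\sigma_*}{\sqrt N},\qquad J=\Big\lceil\frac{32\sqrt n\,B}{\Delta\tau}\Big\rceil,\qquad\eta=\frac\epsilon J .$$

Both $1/\tau$ and $J$ are at most $P^C$. Choose $C_0\ge4$ so that $\tau/(4J)\ge P^{-C_0}$ and $33B/\tau\le P^{C_0}$. Then (7) gives

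$$Kr\le n/4,\qquad\gamma_0\le\eta\tau/4,\qquad\delta\le\eta\tau/16 .$$

*Step 1: linearization.* Divide $[-1,1]$ into $J$ equal intervals. Condition on the interval containing $X_\omega$ for each $|\omega|\le R$, and on the values of all the other $X_\omega$. Then

$$p^\epsilon=p^*+\eta\sum_{0<|\omega|\le R}a_\omega Y_\omega e_\omega ,$$

where $p^*\le M$ is a fixed template and $Y$ is uniform on $[-1,1]^N$. It suffices to prove the probability bound under this conditioning.

For a template $q$, put $\Phi(q,w)=\big(\int_Z\Psi_i(F_q)\,w\,dz\big)_{i\le n}$. Let $T_w$ be the matrix of Lemma 6 for $p^*$. Both are linear in $w$, and the properties of the $\Psi_i$ give

$$|\Phi(q,w)|\le\|w\|_\infty,\qquad|T_wY|\le2\|w\|_\infty.\tag{8}$$

Since $|F_{p^\epsilon}-F_{p^*}|\le\eta$, Taylor's formula gives, for $w\in\mathcal W$,

$$\big|\Phi(p^\epsilon,w)-\Phi(p^*,w)-\eta\,T_wY\big|\le\frac{4\sqrt n\,B\eta^2}\Delta\le\frac{\eta\tau}8.\tag{9}$$

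*Step 2: removing the fixed templates.* Let $V$ be spanned by the vectors $\Phi(p^*,e)$ and $\Phi(q_j,e)$ with $e\in E$. Then $\dim V\le Kr\le n/4$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. By (8),

$$|\Pi\Phi(p^*,w)|\le\delta,\qquad|\Pi\Phi(q_j,w)|\le\delta\qquad(w\in\mathcal W).\tag{10}$$

The matrices $\Pi T_w$ and $T_w$ differ by a matrix of rank at most $n/4$. Lemma 6 therefore gives $\sigma_{n/4}(\Pi T_w)\ge\sigma_*$.

*Step 3: a single weight.* Fix $w\in\mathcal W$ and put $m=n/4$. Projecting onto the first $m$ left singular vectors of $\Pi T_w$ gives an $m\times N$ matrix $S$ with

$$|SY|\le|\Pi T_wY|,\qquad\det SS^T\ge\sigma_*^{2m}.$$

By the Cauchy–Binet formula, some $m\times m$ minor of $S$ is at least $(\sigma_*/\sqrt N)^m$ in absolute value. Conditioning on the other coordinates of $Y$ shows that $SY$ has density at most $(\sqrt N/(2\sigma_*))^m$. Hence

$$\Pr\big(|\Pi T_wY|\le\tau\big)\le\big(\tau\sqrt N/\sigma_*\big)^m=e^{-2n}.$$

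*Step 4: all weights.* Take a maximal $(\tau/4)$-separated subset of $\mathcal W$ in the uniform norm. The approximants of its elements in $E$ are $(\tau/8)$-separated and have norm at most $2B$. By comparing volumes, their number is at most

$$(1+32B/\tau)^r\le P^{C_0r}\le e^n.$$

A union bound and (8) show that, with probability at least $1-e^{-n}$, we have $|\Pi T_wY|\ge\tau/2$ for every $w\in\mathcal W$. On this event, (9) and (10) give

$$|\Pi\Phi(p^\epsilon,w)|\ge\frac{\eta\tau}2-\frac{\eta\tau}8-\delta\ge\gamma_0\qquad(w\in\mathcal W).$$

The set $\Pi\Phi(p^\epsilon,\mathcal W)$ is convex. Let $v\in V^\perp$ be the unit vector pointing to the point of its closure nearest the origin. Then $v\cdot\Phi(p^\epsilon,w)\ge\gamma_0$ for all $w\in\mathcal W$, while $|v\cdot\Phi(q_j,w)|\le\delta$ by (10). ∎

### D. Proofs of Theorems 1 and 2

Suppose that $\mathcal W$ contains the weights of the family under consideration, that (7) holds, and that $Ke^{-n}\le\beta$. Apply Proposition 7 to each $p_i$ in turn, conditioning on the other perturbed templates. With probability at least $1-\beta$ we obtain $\Psi^{(1)},\dots,\Psi^{(K)}$, each with derivative bounded by $1$.

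By (3), $L_{\Psi^{(i)}}$ is at least $\gamma_0$ on class $i$, and at most $\delta$ in absolute value on the other classes. The functional $L=\frac1K\sum_iy_iL_{\Psi^{(i)}}$ has norm at most $1$. On class $i$ it satisfies

$$y_iL\ge\frac{\gamma_0-(K-1)\delta}K\ge\frac{\gamma_0}{2K}.$$

It remains to choose $\mathcal W$, $E$ and $n$.

*Theorem 1.* Let $\mathcal W$ be the convex hull of $\{w_g:g\in\mathbb G_\kappa\}$. By (4) we may take $B=\kappa^{2d+1}$. With $\alpha=(d+1)/2$, write

$$w_g=B^{-\alpha}(1-\ell)^{-\alpha},\qquad\ell=1-w_g^{-1/\alpha}/B .$$

Here $\ell$ is a quadratic polynomial whose values on $Z$ lie in $[0,1-B^{-2}]$. Put $\ell_1=1-\frac12B^{-2}$, so that $\ell/\ell_1\le\ell_1$. The binomial series of $(1-\ell)^{-\alpha}$ has positive coefficients. Truncating it after degree $m$ therefore changes $w_g$ by at most

$$B^{-\alpha}\ell_1^m(1-\ell_1)^{-\alpha}\le\delta:=(2B)^\alpha e^{-m/(2B^2)}.$$

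Let $E$ consist of the polynomials in $(t,\theta)$ of degree at most $2m$, so that we may take $r=(2m+1)^{d+1}$. The same error bound holds on the convex hull $\mathcal W$.

Put $\Theta=KMB\log(e/(\epsilon\beta))$, $m=\lceil m_0\Theta^6\rceil$ and $n=4m^{d+2}$. For $m_0$ large we have

$$P\le4m^{d+3},\qquad K\le m^{1/6},\qquad\min(\epsilon,\beta)\ge e^{-m^{1/6}},\qquad\delta\le(2m)^\alpha e^{-\sqrt m}.$$

Thus (7) and $Ke^{-n}\le\beta$ hold once $m_0=m_0(d,s)$ is large enough. Finally $\gamma_0/(2K)\ge\epsilon\,\Theta^{-C}$, which is the stated bound after enlarging $C$. ∎

*Theorem 2.* Let $\mathcal W$ be the convex set of all functions satisfying the bounds that define $\mathbb S_{k,B}$. Divide $[-1,1]^{d+1}$ into $m^{d+1}$ equal cubes. Let $E$ consist of the functions that are polynomials of degree less than $k$ on each cube. Taylor's formula allows $r=(km)^{d+1}$ and $\delta=C_kBm^{-k}$, where $C_k$ depends on $k$ and $d$.

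Take $n=4m^{d+2}$ and $k_0=C_0(d+2)$. Then $\gamma_0=\epsilon(4MB)^{-C_0}m^{-k_0}$. Both (7) and $Ke^{-n}\le\beta$ hold for

$$m=\big\lceil C'\epsilon^{-1/(k-k_0)}\big\rceil,$$

provided $C'$ is large in terms of $d,s,k,B,K,M,\beta$. This gives $\gamma_0/(2K)\ge c\,\epsilon^{k/(k-k_0)}$, with $c$ depending on the same parameters. ∎

### E. Proof of Theorem 4

Extend $Q_\mu(\cdot,\theta)$ to all $\theta\in\mathbb R^d$ as the quantile function of $x\cdot\theta$. It is a positively homogeneous Lipschitz map into $L^2(0,1)$, and

$$Q_{g_\#\mu}(\cdot,\theta)=Q_\mu(\cdot,A^T\theta)+b\cdot\theta .$$

The differences $\int\Gamma_\mu^\theta\,d\alpha-\int\Gamma_\nu^\theta\,d\alpha'$, with $\alpha+\alpha'$ of total mass one, form a compact convex set. By the Hahn–Banach theorem, ii) is equivalent to the existence of $\varphi\in L^2(0,1)$ with

$$\langle\varphi,\Gamma_\mu^\theta\rangle>0>\langle\varphi,\Gamma_\nu^\theta\rangle\qquad\text{for all }\theta\in S^{d-1}.\tag{11}$$

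By compactness these inequalities hold uniformly in $\theta$.

Assume (11), and let $L(Q)=\iint\varphi(u)Q(u,\theta)\,du\,d\theta$. Then

$$L(Q_{g_\#\mu})=\int\langle\varphi,\Gamma_\mu^{A^T\theta}\rangle\,d\theta .$$

This is at least a positive multiple of $\int|A^T\theta|\,d\theta\ge\|A\|\int|\theta_1|\,d\theta$. The argument for $\nu$ is symmetric, so i) holds with threshold $0$.

Conversely, assume i). Let $\varphi(u)$ be the average over $\theta$ of the function representing $L$. Apply i) to $g=\lambda OA$, average over orthogonal $O$, divide by $\lambda$, and let $\lambda\to\infty$. This gives

$$\int\langle\varphi,\Gamma_\mu^{A^T\theta}\rangle\,d\theta\ge\gamma\|A\| .$$

Let $A^T$ tend to the map $\theta\mapsto\theta_1\theta_*$, where $\theta_*$ is any unit vector. We obtain $\langle\varphi,\Gamma_\mu^{\theta_*}\rangle>0$. The same argument for $\nu$ gives (11).

Openness follows from (11) and the bound $\|\Gamma_\mu^\theta-\Gamma_{\mu'}^\theta\|\le W_2(\mu,\mu')$.

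For density, we may assume that $\mu,\nu\in\mathcal P^*$ are supported in a ball of radius $\rho$ about the origin. Let $\upsilon$ be uniform on the ball of radius $R>\rho$, and put $\mu'=(1-\epsilon)\mu+\epsilon\upsilon$. Let

$$\Psi_a(u)=\min\{u/\epsilon,\ 1,\ (1-u)/\epsilon\},\qquad\Psi_b(u)=u(1-u).$$

We have $\Psi_a(F_{\mu'})\ge\min(F_\upsilon,1-F_\upsilon)$, and no projection of $\nu$ is a point mass. Hence there are $c_d,c_\nu>0$ such that, for every $\theta$,

$$\int\Psi_a(F_{\mu'})\,dt\ge c_dR,\qquad\int\Psi_b(F_{\mu'})\,dt\le\frac\rho2+2R\epsilon,$$

$$\int\Psi_a(F_\nu)\,dt\le2\rho,\qquad\int\Psi_b(F_\nu)\,dt\ge c_\nu .$$

Put $\Psi=\Psi_a-(3\rho/c_\nu)\Psi_b$, and fix $R>\rho$ with $c_dR>3\rho^2/c_\nu$. By (5), $\varphi=-\Psi'$ satisfies (11) for $(\mu',\nu)$ whenever $\epsilon$ is small. Since $\mu'\to\mu$ as $\epsilon\to0$, density follows. ∎

### F. Proof of Theorem 5

In this proof constants are absolute, and $\theta$ also denotes an angle. For a template $q$ and a $\pi$-periodic function $w(\theta)$, put

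$$\mathcal A_qw=\int Q_q(\cdot,\theta)\,w(\theta)\,d\theta ,$$

regarded as an element of $\mathcal H$ that does not depend on $\theta$.

For a linear map $A$, the weight $w_A$ depends only on $\theta$. The average of $Q_{(OA)_\#q}$ over rotations $O$ equals $\mathcal A_qw_A$. Indeed, by (3) and (5) the two functions have the same pairing with every $\Psi'$, and both are odd under $u\mapsto1-u$. So the closed convex hull of the transformed class of $q$ contains $\mathcal A_qw$ for every $w\in\mathcal W$, where $\mathcal W$ is the uniformly closed convex hull of the weights of linear maps in $\mathbb G_2$.

*Step 1: available weights.* In complex notation, let $A^{-T}$ be the multiple of $x\mapsto x-\varrho\bar x$ for which $w_A$ has mean one. Fix $\varrho\in(0,1)$ so small that $A\in\mathbb G_{3/2}$. By (4), $w_A$ is proportional to $|1-\varrho e^{2i\theta}|^{-3}$.

The Taylor coefficients $c_l$ of $(1-x)^{-3/2}$ increase. So for $j\ge0$ the coefficient of $e^{\pm2ij\theta}$ in $w_A$ is

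$$\hat w_j=\frac{\sum_lc_lc_{l+j}\varrho^{2l+j}}{\sum_lc_l^2\varrho^{2l}}\ge\varrho^j .$$

Composing $A$ with a rotation shifts $w_A$, and multiplying $A$ by a scalar in $[\frac34,\frac54]$ multiplies $w_A$ by that scalar. For a cosine polynomial $b=\sum_{j=0}^nb_j\cos2j\theta$, write $|b|_1=\sum|b_j|$. If $|b|_1\le\varrho^n/4$, then

$$1+\sum_{j=1}^n\frac{b_j\cos2j\theta}{(1+b_0)\hat w_j}$$

is a probability density. Convolving $(1+b_0)w_A$ with it shows that

$$1+b\in\mathcal W\qquad\text{whenever }|b|_1\le\varrho^n/4.\tag{12}$$

*Step 2: linearization.* Let $F_\circ$ and $Q_\circ$ belong to the uniform template, so that $F_\circ'(t)=\frac2\pi\sqrt{1-t^2}$. For continuous $f$ with mean zero,

$$|\partial_tF_f|\le\|f\|_\infty F_\circ',\qquad|F_f|\le C\|f\|_\infty(1-t^2)^{3/2}.$$

Hence $G_f=-F_f/F_\circ'$ is bounded by $C\|f\|_\infty$ and is $C\|f\|_\infty$-Lipschitz in $t$. Put $\mathcal Df(u,\theta)=G_f(Q_\circ(u),\theta)$.

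Suppose that $f,\bar f$ are such functions, bounded by $\eta\le\frac12$. Let $t_\lambda$ be the $u$-quantile in direction $\theta$ of $1+\bar f+\lambda(f-\bar f)$. Implicit differentiation gives

$$\partial_\lambda t_\lambda=(1+O(\eta))\,G_{f-\bar f}(t_\lambda,\theta).$$

This yields $\|Q_{1+f}-Q_{1+\bar f}\|_\infty\le C\|f-\bar f\|_\infty$, and in particular $t_\lambda=Q_\circ(u)+O(\eta)$. Substituting back, we obtain

$$\big\|Q_{1+f}-Q_{1+\bar f}-\mathcal D(f-\bar f)\big\|_\infty\le C\eta\,\|f-\bar f\|_\infty.\tag{13}$$

*Step 3: the template.* Put

$$n=\Big\lfloor\frac{\log(1/\epsilon)}{2\log(1/\varrho)}\Big\rfloor,\qquad\eta=n^{-5},\qquad p=1+\frac\eta n\sum_{j=1}^n\operatorname{Re}(x_1+ix_2)^{2j}.$$

Write $Q_\circ(u)=\cos\phi$, so that $|du|=\frac2\pi\sin^2\phi\,d\phi$. The functions $\chi_j=\sin(2j\phi)/\sin\phi$ are orthonormal in $L^2(du)$, and $Q_\circ=\chi_1/2$.

Integration along a chord shows that $\operatorname{Re}(x_1+ix_2)^m$ has the projection

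$$\frac{2\cos m\theta\,\sin((m+1)\phi)}{\pi(m+1)}\qquad\text{at }t=\cos\phi,$$

a special case of Cormack's formula [20]. Integrating in $t$ gives

$$\mathcal D\operatorname{Re}(x_1+ix_2)^{2j}=\frac{\cos2j\theta}{4(2j+1)}\Big(\frac{\chi_j}j-\frac{\chi_{j+1}}{j+1}\Big).$$

By (13), for $1\le j\le n$,

$$\mathcal A_p1=\frac{\chi_1}2+O(\eta^2),\qquad\mathcal A_p\cos2j\theta=\frac{\eta}{8n(2j+1)}\Big(\frac{\chi_j}j-\frac{\chi_{j+1}}{j+1}\Big)+O(\eta^2).$$

Telescoping, each $\chi_j$ with $j\le n$ equals $\mathcal A_pb^{(j)}+O(1/n)$ for a cosine polynomial of the above form with $|b^{(j)}|_1\le Cn^4/\eta=Cn^9$.

*Step 4: cancelling the perturbation.* Let $q_i=(1-\epsilon)p+\epsilon\xi_i$. For small $\epsilon$ we have $\|q_i-1\|_\infty\le2\eta$, so (13) gives

$$\mathcal A_{q_1}1-\mathcal A_{q_2}1=\epsilon v+O(\epsilon\eta),\qquad v=\int\mathcal D(\xi_1-\xi_2)\,d\theta .$$

As a function of $t=\cos\phi$, $v$ is odd and $C$-Lipschitz. Thus $v\sin\phi$ is $C$-Lipschitz in $\phi$, vanishes at $0$ and $\pi$, and is odd about $\pi/2$. Its sine series gives $v=\sum_jv_j\chi_j$ with $\sum_jj^2v_j^2\le C$. Consequently $\sum_j|v_j|\le C$, and the terms with $j>n$ have total $L^2$ norm $O(1/n)$.

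Put $b=\sum_{j\le n}v_jb^{(j)}$. Then $v=\mathcal A_pb+O(1/n)$ in $L^2$, and $|b|_1\le Cn^9$. Since $\varrho^n\ge\sqrt\epsilon$, (12) gives $1+\epsilon b\in\mathcal W$ for small $\epsilon$. Finally, $\|Q_{q_2}-Q_p\|_\infty\le C\epsilon$, so

$$\mathcal A_{q_2}(1+\epsilon b)-\mathcal A_{q_1}1=\epsilon(\mathcal A_pb-v)+O(\epsilon\eta+\epsilon^2n^9)=O(\epsilon/n).$$

The two closed convex hulls are therefore within distance $C\epsilon/\log(1/\epsilon)$ of each other. ∎
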